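\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the strong error bound between Hawkes processes
and their diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations of Hawkes processes with Erlang kernels and positive,
bounded, Lipschitz spiking rates are described by a piecewise deterministic
Markov process (PDMP). \citet{CMT} proved that, for $N$ neurons and
populations of comparable sizes, the PDMP can be coupled with a diffusion
with pathwise error of order $e^{CT}\log(N)/N$ on $[0,T]$. Their proof rests
on the Koml\'os--Major--Tusn\'ady (KMT) theorem and on a sharp modulus of
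continuity for the Brownian motion. We give a short proof which assumes
neither. First, the theorem is reduced, by the linear Gr\"onwall lemma, to
one inequality between a Poisson process and a Brownian motion read at two
different times. Second, this inequality is proved directly, the two main
steps being an integration by parts and a one-step contraction.
\end{abstract}

\textbf{Keywords:} Hawkes processes, piecewise deterministic Markov
processes, diffusion approximation, strong approximation, quantile coupling

\textbf{Classification:} 60F17, 60G55, 60J25, 60J60

\section*{Introduction}

Hawkes processes are a standard model for the spike trains of interacting
neurons. When the memory kernels are of Erlang type, a finite-dimensional
PDMP carries all the relevant information about the past, and for large
networks this PDMP is close in law to a diffusion \citep{DL}. The diffusion
is much cheaper to simulate, so one would like to know how far apart the
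trajectories have to be. \citet[Theorem~2]{CMT} showed that an error of
order $\log(N)/N$ can be achieved on bounded time intervals.

Their argument follows \citet{Kurtz}. The PDMP is driven by time-changed
Poisson processes and the diffusion by time-changed Brownian motions. The
driving processes are coupled by the theorem of \citet{KMT}, which is quoted.
The two time changes differ, and the resulting Brownian increment is
controlled by a modulus of continuity. This uses the
Garsia--Rodemich--Rumsey inequality and moment estimates of \citet{FN}, and
it leads to a nonlinear inequality for the error. See \citet{Prodhomme} for
a development of Kurtz's method on long time intervals.

The deepest of these ingredients is the KMT theorem. Its classical proofs
combine a dyadic construction with Tusn\'ady's lemma, a delicate comparison
of binomial and normal tails \citep{BM,Pollard,CP}. For the simple random
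walk, \citet{Chatterjee} replaced this lemma by Stein's method, using a
fixed point theorem and hypergeometric couplings. \citet{Krishnapur} gave
two further approaches, one combinatorial and one by Markov chains.

The present proof makes three simplifications. First, no modulus of
continuity is used. A Brownian increment is at most the length of the time
interval plus a logarithmic term, and this crude bound already closes a
linear Gr\"onwall inequality. Second, Tusn\'ady's lemma is replaced by an
integration by parts on $(0,1)$, which treats Poisson and binomial laws
together and needs no asymptotic expansion. Third, the errors of the dyadic
construction are propagated by a single contraction inequality. Only
textbook facts are quoted.

Several ideas are borrowed. The time changes are those of \citet{Kurtz} and
\citet{CMT}. The dyadic construction is due to \citet{KMT}, and comparing
square roots of counts along nested intervals is a known device in its
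analysis, see \citet[Chapter~10]{Pollard}. The smoothing by a uniform
variable and the moment inequality \eqref{eq:moment} below come from
\citet{Chatterjee}, who obtains the inequality for a coupling produced by
the Schauder--Tychonoff theorem; here it is read off the quantile functions.
Birth and death rates are used for a similar purpose by \citet{Krishnapur}.
Related bounds in terms of Stein kernels are given by \citet{LNP} and
\citet{LA}.

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:bound}, the
error bound is stated and deduced from the coupling inequality. That
inequality is proved in Appendix~\ref{app}.

\section{Model and notations}\label{sec:model}

\subsection{The PDMP and the diffusion}

There are two populations, of sizes $N_1,N_2\geq1$, and $N=N_1+N_2$. For
$k=1,2$, fix a memory order $\eta_k\geq1$, a decay rate $\nu_k>0$, a sign
$c_k=\pm1$ and a spiking rate function $f_k:\mathbb{R}\to\mathbb{R}$. We
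assume the following.
\begin{itemize}
\item[\textbf{(A)}] The functions $f_k$ are $L$-Lipschitz and satisfy
$0<f_k\leq f^{\max}<\infty$.
\end{itemize}
\citet{CMT} also take the $f_k$ non-decreasing, which is not needed here.

Let $\kappa=\eta_1+\eta_2+2$ and write $x=(x^{k,j})\in\mathbb{R}^\kappa$,
with $k=1,2$ and $1\leq j\leq\eta_k+1$. The matrix $A$ is defined by
\[
(Ax)^{k,j}=-\nu_kx^{k,j}+x^{k,j+1},\qquad\text{where }x^{k,\eta_k+2}:=0 .
\]
Let $\gamma_1$ be $c_2$ times the basis vector of index $(2,\eta_2+1)$, and
let $\gamma_2$ be $c_1$ times the basis vector of index $(1,\eta_1+1)$. The
PDMP started at $x_0\in\mathbb{R}^\kappa$ is the solution of
\begin{equation}\label{eq:PDMP}
\bar X_t=x_0+\int_0^tA\bar X_s\,ds+\sum_{k=1}^2\frac{\gamma_k}{N_k}Z^k_t .
\end{equation}
Here $Z^k$ counts the spikes of population $k$. It has intensity
$N_kf_k(\bar X^{k,1}_{t-})$, and $Z^1,Z^2$ have no common jumps. The
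diffusion approximation is the solution of
\begin{equation}\label{eq:SDE}
dY_t=AY_t\,dt+\sum_{k=1}^2\gamma_k\Big(f_k(Y^{k,1}_t)\,dt
+\sqrt{f_k(Y^{k,1}_t)/N_k}\;dW^k_t\Big),\qquad Y_0=x_0,
\end{equation}
where $W^1,W^2$ are independent Brownian motions. Under (A) the coefficients
are locally Lipschitz with linear growth, so \eqref{eq:SDE} has a unique
strong solution.

\subsection{Notations}

The sup norm on $\mathbb{R}^\kappa$ is denoted by $\|\cdot\|_\infty$. With
$\nu=\max\{\nu_1,\nu_2\}$ we have $\|Ax\|_\infty\leq(1+\nu)\|x\|_\infty$.
The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\Phi$ is the
standard normal distribution function. As in \citet{CMT}, a variable
$\Xi\geq0$ \emph{has exponential moments} if $\E e^{\lambda\Xi}<\infty$ for
some $\lambda>0$. A constant or a law is \emph{universal} if it depends on no
parameter.

\section{Strong error bound between the PDMP and the diffusion}
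\label{sec:bound}

\begin{theorem}[Strong error bound]\label{thm}
Grant assumption (A). For all $N_1,N_2\geq1$ and $x_0\in\mathbb{R}^\kappa$,
one probability space carries a solution $\bar X$ of \eqref{eq:PDMP}, a
solution $Y$ of \eqref{eq:SDE} and a variable $\Xi\geq0$ such that, almost
surely, for all $T>0$,
\begin{equation}\label{eq:main}
\sup_{t\leq T}\|\bar X_t-Y_t\|_\infty\leq
\frac{\Xi+c_0\log(2+Nf^{\max}T)}{\min\{N_1,N_2\}}\;e^{(1+\nu+2L)T}.
\end{equation}
The constant $c_0$ and the law of $\Xi$ are universal, and $\Xi$ has
exponential moments.

In particular, let $p>0$ and suppose that $N_1,N_2\geq pN$. Then the variable
$\Theta=2(\Xi+c_0)/p$ has exponential moments, its law does not depend on
$N$, and there is a constant $C=C(p,\nu,L,f^{\max})$ such that, almost surely,
for all $T>0$,
\begin{equation}\label{eq:CMT}
\sup_{t\leq T}\|\bar X_t-Y_t\|_\infty\leq\Theta e^{CT}\frac{\log N}{N},
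\qquad
\E\Big[\sup_{t\leq T}\|\bar X_t-Y_t\|_\infty\Big]\leq Ce^{CT}\frac{\log N}{N}.
\end{equation}
\end{theorem}

\citet{CMT} work with $N_k/N\to p_k>0$, in which case one $p>0$ serves for
all $N$. Thus \eqref{eq:CMT} is their Theorem~2. The proof relies on the
following inequality, which is established in Appendix~\ref{app}.

\begin{prop}[Coupling at two different times]\label{prop}
Let $B$ be a standard Brownian motion and let $U$ be an independent family of
i.i.d.\ uniform variables on $(0,1)$. There are a universal constant $c_0$, a
standard Poisson process $\Pi$ and a variable $\Xi\geq0$ with exponential
moments, both given by fixed measurable functions of $(B,U)$, such that almost
surely
\begin{equation}\label{eq:two}
|\Pi_u-v-B_v|\leq2|u-v|+\Xi+c_0\log(2+u)\qquad\text{for all }u,v\geq0 .
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $Y$ solve \eqref{eq:SDE} and put
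\[
M^k_t=\int_0^t\sqrt{N_kf_k(Y^{k,1}_s)}\,dW^k_s,\qquad
\Lambda^k_t=\langle M^k\rangle_t=N_k\int_0^tf_k(Y^{k,1}_s)\,ds .
\]
Knight's theorem \citep[Chapter~V, \S1]{RY} states that continuous local
martingales started at $0$ with $\langle M^1,M^2\rangle=0$ can be written, on
an extension of the space, as $M^k_t=B^k_{\langle M^k\rangle_t}$ with
independent standard Brownian motions $B^1,B^2$. Hence
\begin{equation}\label{eq:Y}
Y_t=x_0+\int_0^tAY_s\,ds+\sum_{k=1}^2\frac{\gamma_k}{N_k}
\big(\Lambda^k_t+B^k_{\Lambda^k_t}\big).
\end{equation}
Apply Proposition~\ref{prop} to $B^1$ and $B^2$, with independent families of
uniform variables. This gives independent pairs $(\Pi^k,\Xi^k)$, and
$\Xi=\max\{\Xi^1,\Xi^2\}$ has a universal law with exponential moments. Define
$\bar X$, from one jump to the next, by
\begin{equation}\label{eq:X}
\bar X_t=x_0+\int_0^tA\bar X_s\,ds+\sum_{k=1}^2\frac{\gamma_k}{N_k}
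\Pi^k_{\bar\Lambda^k_t},\qquad
\bar\Lambda^k_t=N_k\int_0^tf_k(\bar X^{k,1}_s)\,ds .
\end{equation}
There is no explosion, as $\bar\Lambda^k_t\leq Nf^{\max}t$. Since $\Pi^1$ and
$\Pi^2$ are independent standard Poisson processes, \eqref{eq:X} is the usual
time change representation of \eqref{eq:PDMP} \citep[Chapter~6]{EK}.

Let $D_t=\|\bar X_t-Y_t\|_\infty$. By (A),
$|\bar\Lambda^k_t-\Lambda^k_t|\leq N_kL\int_0^tD_s\,ds$. Subtract
\eqref{eq:Y} from \eqref{eq:X} and use \eqref{eq:two} with
$u=\bar\Lambda^k_t$ and $v=\Lambda^k_t$. As $\gamma_1$ and $\gamma_2$ are
signed basis vectors with different indices, we get for $t\leq T$
\[
D_t\leq(1+\nu+2L)\int_0^tD_s\,ds
+\frac{\Xi+c_0\log(2+Nf^{\max}T)}{\min\{N_1,N_2\}} .
\]
Gr\"onwall's lemma gives \eqref{eq:main}. Finally, $N\geq2$ implies
$2\log N\geq1$ and $2+Nf^{\max}T\leq Ne^{f^{\max}T}$. The numerator in
\eqref{eq:main} is therefore at most $2(\Xi+c_0)e^{f^{\max}T}\log N$, and
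\eqref{eq:CMT} holds with $C=\max\{1+\nu+2L+f^{\max},\E\Theta\}$.
\end{proof}

\begin{remark}
A coupling of KMT quality is unavoidable. Take $f_1\equiv1$, so that $Z^1$ is
a Poisson process of rate $N_1$. The coordinate $(2,\eta_2+1)$ of
\eqref{eq:PDMP} and \eqref{eq:SDE} gives
\[
\sup_{t\leq1}\big|Z^1_t-N_1t-\sqrt{N_1}\,W^1_t\big|\leq
(1+\nu_2)N_1\sup_{t\leq1}\|\bar X_t-Y_t\|_\infty .
\]
So \eqref{eq:CMT} itself implies a logarithmic coupling of the Poisson
process with the Brownian motion. This is why the coupling is proved here and
not quoted. A reader who accepts the KMT theorem may skip Lemmas~\ref{lem:one}
and~\ref{lem:dyadic}, whose only purpose is to provide it.
\end{remark}

\section*{Conclusions}

The strong error bound of \citet{CMT} follows from the linear Gr\"onwall lemma
and inequality \eqref{eq:two}, which has an elementary proof. The argument
also gives the slightly more precise form \eqref{eq:main}. There the random
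part of the error is added to the logarithm instead of multiplying it, the
growth rate in $T$ is explicit, and one variable serves for all time horizons.

\appendix
\section{Proofs}\label{app}

Two lemmas precede the proof of Proposition~\ref{prop}. The first couples one
count with one normal variable. The second applies it along a dyadic tree.

\subsection{Coupling of a single count}

\begin{lemma}\label{lem:one}
Let $Q$ be the quantile function of a Poisson law or of a binomial law
$\mathrm{Bin}(n,1/2)$, $n\geq0$, with mean $\mu$ and variance $\sigma^2$. Let
$\xi$ be standard normal, $K=Q(\Phi(\xi))$, and
\[
H=|K-\mu-\sigma\xi|+\big(\sqrt K-\sqrt\mu\big)^2+\xi^2 .
\]
Then $\E e^{\theta H}\leq2$ for a universal constant $\theta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $C$ denote universal constants. By expanding the exponential, it is enough
to bound the $L^q$ norm of each term of $H$ by $Cq$, for even $q\geq2$. This
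is clear for $\xi^2$. The other terms vanish if $\sigma=0$, so let $\sigma>0$.

(i) \emph{The square root.} For both laws, $\E z^K\leq e^{\mu(z-1)}$ for all
$z>0$. Given $r>0$, take $z=\sqrt{r/\mu}$. Markov's inequality and
$\log z\geq1-1/z$ bound $\Prob(K\geq r)$ if $r\geq\mu$, and $\Prob(K\leq r)$
if $r\leq\mu$, by
\[
e^{\mu(z-1)-r\log z}\leq e^{-(\sqrt r-\sqrt\mu)^2}.
\]
Thus $\Prob(|\sqrt K-\sqrt\mu|>s)\leq2e^{-s^2}$, and so
$\|\sqrt K-\sqrt\mu\|_q\leq C\sqrt q$ for all $q\geq1$. This settles the
second term.

(ii) \emph{Smoothing.} Let $\pi_l=\Prob(K=l)$ and $F_l=\Prob(K\leq l)$. Put
$(b_l,d_l)=(\mu,l)$ in the Poisson case and $(b_l,d_l)=((n-l)/2,\,l/2)$ in the
binomial case. Then $l-\mu=d_l-b_l$ and $b_l\pi_l=d_{l+1}\pi_{l+1}$, so by
telescoping
\begin{equation}\label{eq:tel}
\sum_{i>l}(i-\mu)\pi_i=b_l\pi_l .
\end{equation}
We view all variables as functions of the uniform variable
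$u=\Phi(\xi)\in(0,1)$. On the interval $(F_{l-1},F_l]$, where $K=l$, set
\[
a=\frac{F_l-u}{\pi_l}\in[0,1),\qquad x(u)=l-\mu+\tfrac12-a .
\]
Also set $y(u)=\sigma\Phi^{-1}(u)=\sigma\xi$. The functions $x$ and $y$ are
continuous, piecewise smooth, increasing and centred, they have moments of all
orders, and $|K-\mu-x|\leq1/2$. Their tail integrals $g(u)=\int_u^1x$ and
$h(u)=\int_u^1y$ are therefore non-negative.

We have $h=\sigma\,\Phi'\circ\Phi^{-1}$, whence $hy'=\sigma^2$. On
$(F_{l-1},F_l)$ we have $x'=1/\pi_l$ and, by \eqref{eq:tel},
$g=b_l\pi_l+\pi_l\int_0^a(d_l-b_l+\frac12-s)\,ds$. Hence
\[
\tau:=gx'=(1-a)b_K+ad_K+\tfrac12a(1-a).
\]
Up to a term in $[0,1/8]$, $\tau$ lies between $b_K$ and $d_K$, so
\[
|\sqrt\tau-\sigma|\leq|\sqrt{b_K}-\sigma|+|\sqrt{d_K}-\sigma|+1 .
\]
In the Poisson case, $\sqrt{b_K}=\sigma$ and
$\sqrt{d_K}-\sigma=\sqrt K-\sqrt\mu$. In the binomial case,
$\sqrt{d_K}-\sigma=(\sqrt K-\sqrt\mu)/\sqrt2$ and $b_K$ has the same law as
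$d_K$. In both cases (i) gives $\|\sqrt\tau-\sigma\|_q\leq C\sqrt q$.

(iii) \emph{Integration by parts.} Let $\delta=x-y=-(g-h)'$. The non-negative
terms $hx'$ and $gy'$ have product $\tau\sigma^2$, so their sum is at least
$2\sigma\sqrt\tau$. Therefore
\[
(g-h)\,\delta'=\tau+\sigma^2-hx'-gy'\leq(\sqrt\tau-\sigma)^2 .
\]
For even $q$, integrating by parts yields
\begin{equation}\label{eq:moment}
\int_0^1\delta^q=(q-1)\int_0^1\delta^{q-2}(g-h)\,\delta'
\leq(q-1)\int_0^1\delta^{q-2}(\sqrt\tau-\sigma)^2 .
\end{equation}
To see that the boundary term $\delta^{q-1}(g-h)$ vanishes, let
$w=\min\{u,1-u\}$. Since $x$ and $y$ are centred, $g$ and $h$ are $O(w^{1/2})$
by the Cauchy--Schwarz inequality. Since they are monotone and in $L^{2q}$,
$x$ and $y$ are $O(w^{-1/(2q)})$. So the boundary term is $O(w^{1/(2q)})$.

By H\"older's inequality, \eqref{eq:moment} implies
$\|\delta\|_q\leq\sqrt q\,\|\sqrt\tau-\sigma\|_q\leq Cq$. As
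$|K-\mu-\sigma\xi|\leq|\delta|+1/2$, the proof is complete.
\end{proof}

\subsection{Coupling at integer times}

\begin{lemma}\label{lem:dyadic}
Let $B$ and $U$ be as in Proposition~\ref{prop}, and let $\alpha=\theta/32$.
There is a standard Poisson process $\Pi$, given by a fixed measurable
function of $(B,U)$, such that
\[
\E\exp\big(\alpha|\Pi_j-j-B_j|\big)\leq2(j+1)^2
\qquad\text{for all integers }j\geq0 .
\]
\end{lemma}

\begin{proof}
(i) \emph{Construction.} Cut $(0,\infty)$ into the \emph{blocks}
$(2^m-1,2^{m+1}-1]$, $m\geq0$, and halve each block repeatedly down to unit
intervals. For each interval $J$ obtained, let $|J|$ be its length and $B(J)$
the increment of $B$ over $J$. Define a standard normal variable $\xi_J$ and a
count $\Pi(J)$ as follows.
\begin{itemize}
\item If $J$ is a block, then $\xi_J=B(J)/\sqrt{|J|}$, and $\Pi(J)$ is the
quantile of the Poisson law of mean $|J|$ at $\Phi(\xi_J)$.
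\item If $J$ is a half of $I$, then $\xi_J=(2B(J)-B(I))/\sqrt{|I|}$, and
$\Pi(J)$ is the quantile of $\mathrm{Bin}(\Pi(I),1/2)$ at $\Phi(\xi_J)$.
\end{itemize}
In both cases, let $H_J$ be the corresponding variable of
Lemma~\ref{lem:one}.

The two halves of $I$ receive opposite values of $\xi$. By symmetry of the
binomial law, their counts add up to $\Pi(I)$ almost surely. The variables
$\xi_J$ of all blocks and all left halves are uncorrelated and jointly
Gaussian, hence independent. A Poisson count split by fair coins gives two
independent Poisson counts, so the counts of the unit intervals are i.i.d.\
Poisson with mean $1$. Using $U$, place that many independent uniform points
in each unit interval. This defines a standard Poisson process $\Pi$.

(ii) \emph{Contraction.} Put
\[
e(J)=\Pi(J)-|J|-B(J),\qquad r(J)=\sqrt{\Pi(J)}-\sqrt{|J|},\qquad
V(J)=|e(J)|+r(J)^2 .
\]
If $J$ is a block, then $V(J)\leq H_J$. If $J$ is a half of $I$ and
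$n=\Pi(I)$, then
\begin{align*}
e(J)&=\tfrac12e(I)+\Big(\Pi(J)-\tfrac n2-\tfrac{\sqrt n}2\,\xi_J\Big)
+\tfrac12r(I)\,\xi_J,\\
r(J)&=\tfrac1{\sqrt2}\,r(I)+\Big(\sqrt{\Pi(J)}-\sqrt{n/2}\Big).
\end{align*}
The two large brackets are the quantities which appear in $H_J$. From
$\frac12|r\xi|\leq\frac1{12}r^2+\frac34\xi^2$ and
$(s+t)^2\leq\frac43s^2+4t^2$ we obtain
\begin{equation}\label{eq:contr}
V(J)\leq\tfrac34V(I)+4H_J .
\end{equation}

(iii) \emph{Summation.} Let $I_0\supset\dots\supset I_m=(j,j+1]$ be the chain
of successive halves leading from a block $I_0$ to $(j,j+1]$. Then
$2^m\leq j+1$, and $I_0$ is preceded by $m$ blocks $J_1,\dots,J_m$. Summing
\eqref{eq:contr} along the chain gives
$\sum_iV(I_i)\leq16\sum_iH_{I_i}$.

The interval $(0,j]$ is the disjoint union of $J_1,\dots,J_m$ and of some of
the sets $I_{i-1}\setminus I_i$. Since $e$ is additive,
$|e(I_{i-1}\setminus I_i)|\leq V(I_{i-1})+V(I_i)$. Consequently
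\[
|\Pi_j-j-B_j|\leq\sum_{i=1}^mH_{J_i}+32\sum_{i=0}^mH_{I_i}.
\]
Reveal the $2m+1$ independent normal variables of
$J_1,\dots,J_m,I_0,\dots,I_m$ in this order. At each step, the law whose
quantile is taken is determined by the previous steps. By
Lemma~\ref{lem:one}, the conditional expectation of the new factor
$e^{\theta H}$ is at most $2$. Hence
$\E\exp(\alpha|\Pi_j-j-B_j|)\leq2^{2m+1}\leq2(j+1)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Take $\Pi$ from Lemma~\ref{lem:dyadic}. For integers $j\geq0$, let
\[
R_j=\sup_{t\geq0}\big(|B_{j+t}-B_j|-t\big),\qquad
G_j=\max\big\{R_j,\,|\Pi_j-j-B_j|\big\}.
\]
The maximal inequality for the martingales $\exp(\pm2B_t-2t)$ gives
$\Prob(R_j>s)\leq2e^{-2s}$, so $\E e^{R_j}\leq3$ and
$\E e^{\alpha G_j}\leq5(j+1)^2$. Therefore
\[
S=\sum_{j\geq0}(j+1)^{-4}e^{\alpha G_j}
\]
satisfies $S\geq1$ and $\E S<\infty$. By its definition,
\[
G_i\leq\varepsilon_j:=\alpha^{-1}\big(\log S+4\log(j+1)\big)
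\qquad\text{for all }i\leq j .
\]
Let $j\geq0$ be an integer, $v\geq0$ and $i=\lfloor\min\{j,v\}\rfloor$.
Comparing both $B_j$ and $B_v$ with $B_i$ gives
$|B_j-B_v|\leq2R_i+|j-v|+2$. Thus
\[
|\Pi_j-v-B_v|\leq|\Pi_j-j-B_j|+|j-v|+|B_j-B_v|\leq2|j-v|+2+3\varepsilon_j .
\]
For real $u\geq0$, $\Pi_u$ lies between $\Pi_{\lfloor u\rfloor}$ and
$\Pi_{\lceil u\rceil}$. Applying the last bound to these two integers yields
\eqref{eq:two} with $c_0=12/\alpha$ and $\Xi=4+(3/\alpha)\log S$. Finally,
$\E e^{\alpha\Xi/3}=e^{4\alpha/3}\,\E S<\infty$. \qed

\end{document}
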